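# Standpoint Linear Temporal Logic with Finite-State Standpoints: Tight Space Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standpoint linear temporal logic (SLTL) describes how systems evolve according to agents with conflicting views. Its satisfiability problem was first claimed to be PSPACE-complete. It was later shown to be EXPSPACE-complete, and PSPACE-complete if no temporal operator occurs under a standpoint modality. In this paper, we strengthen both results. We define a syntactic parameter, the *width*, and decide specifications of size $n$ and width $k$ in nondeterministic space $2^k\cdot\mathrm{poly}(n)$. The base 2 is optimal, and a restriction $k\le f(n)$ admits a polynomial-space algorithm exactly when $f(n)=O(\log n)$. The same bounds hold if any chosen standpoints must be generated by finite nondeterministic transition systems, with no size bound given. In particular, finite-state satisfiability of SLTL is decidable and EXPSPACE-complete. If each standpoint may also be confined to its own vocabulary, the problem becomes 2EXPSPACE-complete.

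## 1 Introduction

Agents that describe the same system often disagree about it, and a logic for such agents must record their views without merging them into a contradiction. *Standpoint logic* (Gómez Álvarez and Rudolph 2021) does this with modalities $\Box_s$ and $\Diamond_s$, which express what is unequivocal and what is conceivable for a standpoint $s$. Gigante, Gómez Álvarez, and Lyon (2023) combined these modalities with *linear temporal logic* (LTL; Pnueli 1977). In the resulting logic, SLTL, each standpoint denotes a set of infinite traces. Their main theorem states that SLTL satisfiability is PSPACE-complete.

That bound fails for the full language. Demri and Wałęga (2024) proved EXPSPACE-completeness by reductions to and from the product of LTL and S5. They recovered PSPACE-completeness for formulae with no temporal operator under a standpoint modality. This raises the question of how much temporal reasoning the standpoints can be allowed within polynomial space.

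A second question concerns the models. In verification, standpoints are given by finite transition systems, and Aghamov et al. (2025) showed that model checking is then PSPACE-complete under the original semantics. However, a satisfiable formula need not have a model of this kind. To our knowledge, it was not known whether the existence of such a model is decidable. The question differs from satisfiability by finitely many traces, which is covered by work on first-order temporal logic (Hodkinson et al. 2003). For HyperLTL, another logic of sets of traces, the corresponding question is undecidable already at temporal depth one (Mittal 2026).

We answer both questions with one construction. A specification may *declare* any of its standpoints to be finite-state, and ordinary satisfiability is the case without declarations. We provide:

1. A decision procedure that uses nondeterministic space $2^k\cdot\mathrm{poly}(n)$ on specifications of size $n$ and width $k$, with arbitrary declarations (Theorem 18);
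2. Unconditional lower bounds, showing that the base 2 is optimal and that, among restrictions $k\le f(n)$, the PSPACE bound holds precisely for $f(n)=O(\log n)$ (Theorem 20);
3. A proof of 2EXPSPACE-completeness when each standpoint may also be confined to its own set of variables, as in the structures of Aghamov et al. (Theorem 21).

We always have $k\le n$, and the fragment of Demri and Wałęga has width 0. Their two upper bounds are therefore the extreme cases of the first result.

Our procedure follows the *quasi-model* method (Hodkinson, Wolter, and Zakharyaschev 2000). It uses the automata of Vardi and Wolper (1994) and a breakpoint bit in the style of Miyano and Hayashi (1984). The new difficulty is that a transition system generates every limit of its traces, and these limits must respect the specification too. We show that boundedly many limits suffice, and we track them with a two-phase automaton. In the lower bounds, traces carry counters that measure long distances. This device is known from Halpern and Vardi (1989), Hodkinson et al. (2003), and Demri and Wałęga (2024).

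Section 2 presents the logic and defines width. Section 3 describes the certificates that our procedure searches for, and Section 4 proves them sound and complete. Section 5 derives the complexity bounds, and Section 6 concludes.

## 2 Standpoint Linear Temporal Logic

We recall SLTL, add finite-state declarations, and introduce the parameter that governs its complexity.

### 2.1 Language

**Definition 1 (Formulae, Specification).** Formulae are generated by
$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\mathsf X\varphi\mid\varphi\,\mathcal U\,\varphi\mid\varphi\,\mathcal R\,\varphi\mid\Diamond_s\varphi\mid\Box_s\varphi,$$
where $p$ is a propositional variable and $s$ is a standpoint symbol. A *specification* $\Phi=\langle\varphi,H,C\rangle$ consists of a formula, a finite set $H$ of *sharpenings* $s\preceq t$, and a finite set $C$ of *declared* standpoints. Its *size* $n$ is the number of nodes in the syntax tree of $\varphi$, plus $|H|+|C|$.

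We put $\mathsf F\psi=\top\,\mathcal U\,\psi$ and $\mathsf G\psi=\bot\,\mathcal R\,\psi$. The negation of a compound formula is formed by pushing $\neg$ inwards, and $\to,\leftrightarrow,\oplus$ are abbreviations. A formula is *temporal* if its main operator is $\mathsf X$, $\mathcal U$ or $\mathcal R$.

Let $P$ be the set of variables of $\varphi$. Let $S$ contain the standpoints of $\Phi$ and the universal standpoint $*$. We write $\sqsubseteq$ for the least preorder on $S$ that contains $H$ and has $s\sqsubseteq *$ for all $s$. Symbols are numbered so that $\Phi$ takes $O(n\log n)$ bits.

**Definition 2 (Flag, Body).** A *box* or *diamond* is an occurrence in $\varphi$ of a formula $\Box_s\psi$ or $\Diamond_s\psi$, respectively. Each box or diamond $\mu$ receives a fresh variable $g_\mu$, its *flag*. For an occurrence $\psi$, the LTL formula $\psi^\flat$ results from replacing the outermost boxes and diamonds of $\psi$ by their flags. If $\mu$ is $\Box_s\psi$ or $\Diamond_s\psi$, we put $s_\mu=s$ and call $\beta_\mu=\psi^\flat$ its *body*.

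**Definition 3 (Module, Width).** An occurrence is *recurrent* if it lies within the argument of a box, the left argument of an $\mathcal U$, or the right argument of an $\mathcal R$.

The *module* of a recurrent diamond $\delta$ is the least set that contains $\delta$ and every box $\mu$ such that $s_\delta\sqsubseteq s_\mu$ and $\beta_\mu$ shares a variable of $P$ with the body of a member. We write $P_\delta$ for the variables of $P$ in the bodies of this module.

The *width* of $\delta$ is the number of distinct temporal subformulae of these bodies, counting a formula and its negation as one. The *width* $k$ of $\Phi$ is the largest width of a recurrent diamond, or 0 if there is none.

Width places no restriction on the temporal operators outside all modalities, on the bodies of non-recurrent diamonds, or on the bodies of boxes that belong to no module. It does not restrict the number of modules either.

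If no temporal operator occurs under a modality, then $k=0$. Demri and Wałęga also allow sharpenings inside formulae. As in their paper, these can be removed by guessing their truth values. A false $s\preceq t$ is enforced by $\Diamond_s q\land\Box_t\neg q$ with $q$ fresh, which adds no temporal operator.

**Example.** A regulator $s$ holds that a device will eventually be approved for good, but always finds it conceivable that approval is still pending:
$$\Box_s\big(\mathsf F\,ok\land\mathsf G(ok\to\mathsf X\,ok)\big)\land\mathsf G\Diamond_s\neg ok.\tag{1}$$
Alternatively, it holds that faults eventually cease, but always finds a fault conceivable:
$$\Box_s\mathsf F\mathsf G\neg\mathit{fault}\land\mathsf G\Diamond_s\mathit{fault}.\tag{2}$$
These formulae have widths 3 and 2. Both are satisfiable, but we will see that only the second can be realised by a finite transition system.

### 2.2 Semantics

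A *trace* is a word $\sigma=\sigma_0\sigma_1\cdots\in(2^P)^\omega$.

**Definition 4 (Structure, Satisfaction).** A *structure* $\mathfrak M=\langle\Pi,\lambda\rangle$ consists of a set $\Pi$ of traces and a non-empty set $\lambda(s)\subseteq\Pi$ for each $s\in S$, with $\lambda(*)=\Pi$. For $\sigma\in\Pi$ and $i\ge0$, constants and Boolean connectives are interpreted as usual, and:

- $\mathfrak M,\sigma,i\models p$ iff $p\in\sigma_i$;
- $\mathfrak M,\sigma,i\models\mathsf X\psi$ iff $\mathfrak M,\sigma,i+1\models\psi$;
- $\mathfrak M,\sigma,i\models\chi\,\mathcal U\,\xi$ iff, on $\sigma$, $\xi$ holds at some $j\ge i$ and $\chi$ holds throughout $[i,j)$;
- $\mathfrak M,\sigma,i\models\chi\,\mathcal R\,\xi$ iff, on $\sigma$, either $\xi$ holds at all $j\ge i$, or $\chi$ holds at some $j\ge i$ and $\xi$ holds throughout $[i,j]$;
- $\mathfrak M,\sigma,i\models\Diamond_s\psi$ iff $\mathfrak M,\sigma',i\models\psi$ for some $\sigma'\in\lambda(s)$;
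- $\mathfrak M,\sigma,i\models\Box_s\psi$ iff $\mathfrak M,\sigma',i\models\psi$ for all $\sigma'\in\lambda(s)$.

We omit $\mathfrak M$ for LTL formulae.

A *transition system* is a finite directed multigraph with a set of initial vertices and a letter on each edge. It *generates* the label sequences of its infinite paths from initial vertices. A set generated in this way is *finite-state*. Labelling vertices instead of edges gives the same sets.

A set of infinite words is *closed* if it contains every word all of whose finite prefixes are prefixes of members. Finite-state sets are closed, by König's lemma. We write $\mathrm{cl}(Y)$ for the closure of $Y$. For finite $\Sigma$, the space $\Sigma^\omega$ is compact. Hence every sequence of words has a convergent subsequence, and restricting a closed set of traces to fewer variables gives a closed set.

**Definition 5 (Model).** A structure is a *model* of $\langle\varphi,H,C\rangle$ if

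1. $\mathfrak M,\sigma,0\models\varphi$ for some $\sigma\in\Pi$;
2. $\lambda(s)\subseteq\lambda(t)$ for every $s\preceq t$ in $H$;
3. $\lambda(s)$ is finite-state for every $s\in C$.

A *closed model* is defined in the same way, with 'closed' in place of 'finite-state'. A specification is *satisfiable* if it has a model.

The case $C=\emptyset$ is ordinary SLTL satisfiability, and the case $C=S$ is *finite-state satisfiability*.

Consider the example again. Formula (1) holds when $\lambda(s)=\{\emptyset^i\{ok\}^\omega\mid i\ge0\}$. It has no closed model when $s$ is declared, because $\lambda(s)$ would contain the limit $\emptyset^\omega$. Formula (2) holds for the two-vertex system that generates $\emptyset^\omega$ and all traces $\emptyset^i\{\mathit{fault}\}\emptyset^\omega$. Yet no model of (2) has a time by which all traces of $s$ have fulfilled $\mathsf F\mathsf G\neg\mathit{fault}$. Thus we cannot decide finite-state satisfiability merely by giving eventualities common deadlines.

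## 3 Automating Reasoning via Covers

A recurrent diamond may need a new witness at every moment. We first describe this task in terms of automata, and then translate specifications into it.

A Büchi automaton has initial states and *accepting transitions*. A run starts in an initial state, and its transition $i$ leads from its state at time $i$ to its state at time $i+1$. The run is accepting if it takes accepting transitions infinitely often.

**Definition 6 (Cover).** A *covering problem* consists of finite alphabets $\Gamma$ and $\Sigma$, a set $\Gamma_0\subseteq\Gamma$, and Büchi automata $A$ and $B$ over $\Gamma\times\Sigma$, each with at most $N$ states. Every word accepted by $A$ must be accepted by $B$, and some transitions of $A$ are *marked*.

Let $w\in\Gamma^\omega$. A run *over* $w$ is a run on $(w,\sigma)$ for some $\sigma\in\Sigma^\omega$, which we call its trace. A *request* is a position $i$ with $w_i\in\Gamma_0$. A *witness* for $i$ is an accepting run of $A$ over $w$ whose transition $i$ is marked.

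A *cover* of $w$ is a pair of sets $W\subseteq L\subseteq\Sigma^\omega$ such that $L$ is closed and:

- **K1** $A$ accepts $(w,\sigma)$ for every $\sigma\in W$;
- **K2** $B$ accepts $(w,\sigma)$ for every $\sigma\in L$;
- **K3** every request has a witness whose trace lies in $W$.

Intuitively, $A$ checks the obligations of the witnesses, and $B$ checks the obligations of their limits.

Let $Q_A$ and $Q_B$ be the state sets. The *two-phase automaton* $E$ has first-phase states $Q_A\times Q_B$ and second-phase states $Q_A$. A state is initial if all its components are. On each letter, $E$ has the following transitions:

- $(p,r)\to(p',r')$ if $p\to p'$ in $A$ and $r\to r'$ in $B$. It is accepting if $r\to r'$ is.
- $(p,r)\to p'$ if $p\to p'$ in $A$. It is not accepting.
- $p\to p'$ if this is a transition of $A$. It is accepting or marked as it is in $A$.

Only transitions of the third kind can be marked.

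**Definition 7 (Atom, Timestamp).** An *atom* is a pair $(x,b)$ of a state of $E$ and a bit. A *timestamp* is a set of at most $4N$ atoms.

Let $\gamma\in\Gamma$ and $\kappa\in\{0,1\}$. Consider an atom $(x,b)$ and a transition $x\to x'$ of $E$ on $(\gamma,a)$. Put $b^+=1$ if $b=1$ or the transition is accepting, and $b^+=0$ otherwise. If $\kappa\le b^+$, there is a *$(\gamma,\kappa)$-step* with label $a$ from $(x,b)$ to $(x',b^+-\kappa)$. The step is marked if the transition is.

The value $\kappa=1$ signals a deadline. The bit records whether an accepting transition has been taken since the previous deadline.

**Definition 8 (Pre-Model).** A *pre-model* for $w$ is a sequence $(T_i,\kappa_i)_{i\ge0}$ of timestamps and bits such that:

- **P1** every atom of $T_0$ has an initial state and bit 0;
- **P2** every atom of $T_i$ has a $(w_i,\kappa_i)$-step into $T_{i+1}$, and every atom of $T_{i+1}$ has one from $T_i$;
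- **P3** if $i$ is a request, some $(w_i,\kappa_i)$-step from $T_i$ to $T_{i+1}$ is marked;
- **P4** $\kappa_i=1$ for infinitely many $i$.

To obtain covering problems from $\Phi$, we use the usual tableau automaton of LTL. We include its construction because the number of states matters.

**Lemma 9.** Let $\Psi$ be a finite set of LTL formulae with $k$ temporal subformulae up to negation. There is a Büchi automaton with at most $(k+1)2^k$ states, each transition of which *asserts* some members of $\Psi$, such that:

(a) if transition $i$ of an accepting run on a word $u$ asserts $\psi$, then $u,i\models\psi$;

(b) every word $u$ has an accepting run in which each transition $i$ asserts all members of $\Psi$ true at $u,i$.

Its transitions, their acceptance and their assertions can be tested in polynomial time.

*Proof.* Let $Z$ consist of the temporal subformulae and their negations. A state is a subset of $Z$ with exactly one formula from each complementary pair. All states are initial.

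For a letter $a$ and a state $q$, define $a,q\Vdash\psi$ by evaluating literals in $a$, treating constants and Boolean connectives as usual, and setting:

- $a,q\Vdash\mathsf X\chi$ iff $\mathsf X\chi\in q$;
- $a,q\Vdash\chi\,\mathcal U\,\xi$ iff $a,q\Vdash\xi$, or both $a,q\Vdash\chi$ and $\chi\,\mathcal U\,\xi\in q$;
- $a,q\Vdash\chi\,\mathcal R\,\xi$ iff $a,q\Vdash\xi$, and either $a,q\Vdash\chi$ or $\chi\,\mathcal R\,\xi\in q$.

Put $(\mathsf X\chi)^+=\chi$, and $\theta^+=\theta$ for the other $\theta\in Z$. There is a transition $q\to q'$ on $a$ if $a,q'\Vdash\theta^+$ for all $\theta\in q$. It asserts $\psi$ if $a,q'\Vdash\psi$.

For each $\chi\,\mathcal U\,\xi\in Z$, we require infinitely many transitions that assert $\xi$ or do not assert $\chi\,\mathcal U\,\xi$. A counter with at most $k+1$ values turns these at most $k$ conditions into one.

Claim (a) follows by induction on the asserted formula. If $\mathsf X\chi$ is asserted, the next transition asserts $\chi$. An asserted $\mathcal U$- or $\mathcal R$-formula is asserted again until it is discharged, and acceptance forces each $\mathcal U$-formula to be discharged.

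For (b), take $q_i=\{\theta\in Z\mid u,i\models\theta^+\}$. By induction, $u_i,q_{i+1}\Vdash\psi$ iff $u,i\models\psi$. These states therefore form the required accepting run. ∎

Now let $\Gamma$ be the powerset of the set of flags, and call $w\in\Gamma^\omega$ a *schedule*. We read $(w,\sigma)$ as the word with letters $w_i\cup\sigma_i$. Under $w$, a trace $\sigma$ *obeys* a box $\mu$ if $(w,\sigma),0\models\mathsf G(g_\mu\to\beta_\mu)$.

**Recurrent diamonds.** For a recurrent diamond $\delta$, let
$$D_\delta=\{t\in S\mid s_\delta\sqsubseteq c\sqsubseteq t\text{ for some }c\in C\}.$$
These standpoints must contain the limits of the witnesses for $\delta$.

The covering problem of $\delta$ has $\Sigma=2^{P_\delta}$, $\Gamma_0=\{\gamma\mid g_\delta\in\gamma\}$ and $N=(k+1)2^k$. Apply Lemma 9 to the bodies of the module of $\delta$. Say that a transition *respects* a box $\mu$ if it asserts $\beta_\mu$ or its letter lacks $g_\mu$.

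- $A_\delta$ keeps the transitions that respect all boxes of the module. Those that assert $\beta_\delta$ are marked.
- $B_\delta$ keeps the transitions that respect all boxes $\mu$ of the module with $s_\mu\in D_\delta$.

Lemma 9 gives:

- **A1** $A_\delta$ accepts $(w,\sigma)$ iff $\sigma$ obeys all boxes of the module. Likewise, $B_\delta$ accepts $(w,\sigma)$ iff $\sigma$ obeys those with $s_\mu\in D_\delta$.
- **A2** A request $i$ has a witness with trace $\sigma$ iff $A_\delta$ accepts $(w,\sigma)$ and $(w,\sigma),i\models\beta_\delta$.

**Named traces.** A *name* is a standpoint or a non-recurrent diamond. For a standpoint $\nu$, put $s_\nu=\nu$. Each name $\nu$ receives a private copy of $P$, and $\psi[\nu]$ denotes $\psi$ written in that copy. Flags are not copied. Define
$$\Theta=\varphi^\flat[*]\ \land\bigwedge_{\delta\text{ non-recurrent diamond}}\mathsf G(g_\delta\to\beta_\delta[\delta])\ \land\bigwedge_{\substack{\nu\text{ name},\ \mu\text{ box}\\ s_\nu\sqsubseteq s_\mu}}\mathsf G(g_\mu\to\beta_\mu[\nu]).$$
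This LTL formula has size $O(n^2)$. It is evaluated at time 0 on a schedule together with one trace $\sigma^\nu$ for each name $\nu$.

**Definition 10 (Certificate).** A *certificate* for $\Phi$ consists of a schedule $w$ and traces $\sigma^\nu$ that satisfy $\Theta$, together with a pre-model for $w$ in the covering problem of each recurrent diamond.

Read position by position, a certificate is an infinite word. We call a word $uv^\omega$ a *lasso of length* $|uv|$.

## 4 Soundness and Completeness

We prove that a lasso certificate yields a model, and that a closed model yields a certificate. Lemmas 11, 15 and 16 hold for arbitrary covering problems.

### 4.1 Soundness

We first extract a cover by taking all paths through a pre-model.

**Lemma 11.** If $w$ has a pre-model, then it has a cover $(W,L)$. If $(w_i,T_i,\kappa_i)_{i\ge0}$ is a lasso of length $h$, then $L$ can be taken to be generated by a transition system with at most $4Nh$ vertices.

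*Proof.* Form the graph with vertices $(i,y)$ for $y\in T_i$. Its edges from layer $i$ to layer $i+1$ are the labelled $(w_i,\kappa_i)$-steps. Let $L$ consist of the label sequences of all infinite paths from layer 0. Let $W$ consist of the label sequences of those paths that reach the second phase. The layers are finite, so $L$ is closed by König's lemma.

By P1, each such path gives a run of $E$ over $w$. At each deadline the bit is reset, and the next deadline can be passed only if another accepting transition is taken. By P4, the run is therefore accepting.

If the run reaches the second phase, its $A$-components form an accepting run of $A$. Otherwise, its $B$-components form an accepting run of $B$. This proves K1. It also proves K2, since $B$ accepts every word that $A$ accepts.

For a request $i$, P3 provides a marked edge. By P2, this edge extends backwards to layer 0 and forwards forever. The resulting path reaches the second phase, and its $A$-components form a witness for $i$. This proves K3.

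If the sequence is $uv^\omega$ with $|uv|=h$, keep layers $0,\dots,h-1$ and redirect the edges into layer $h$ to layer $|u|$. With layer 0 as its initial vertices, this finite graph generates $L$. ∎

**Lemma 12.** Let $\mathfrak M$ be a structure and $w$ a schedule such that:

- **(B)** for every box $\mu$, all traces in $\lambda(s_\mu)$ obey $\mu$;
- **(D)** for every diamond $\delta$ and every $i$ with $g_\delta\in w_i$, some $\sigma\in\lambda(s_\delta)$ has $(w,\sigma),i\models\beta_\delta$.

Then $(w,\sigma),i\models\psi^\flat$ implies $\mathfrak M,\sigma,i\models\psi$, for all occurrences $\psi$, all $\sigma\in\Pi$ and all $i$.

*Proof.* We use induction on $\psi$. Constants and literals are unchanged by $\flat$, and the operators $\land,\lor,\mathsf X,\mathcal U,\mathcal R$ are monotone. If $\psi$ is a box or a diamond, then its flag lies in $w_i$. We apply (B) or (D), followed by the induction hypothesis for its argument. ∎

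**Theorem 13 (Soundness).** If $\Phi$ has a certificate that is a lasso of length $h$, then $\Phi$ has a model in which every declared standpoint is generated by a transition system with $O(nNh)$ vertices.

*Proof.* For each recurrent diamond $\delta$, take the cover $(W_\delta,L_\delta)$ constructed in Lemma 11. Extend its traces from $P_\delta$ to $P$ by copying the other variables from the named trace $\sigma^{s_\delta}$. Call the resulting sets $\widehat W_\delta$ and $\widehat L_\delta$. Define
$$\lambda(t)=\{\sigma^\nu\mid s_\nu\sqsubseteq t\}\ \cup\bigcup_{\delta:\ s_\delta\sqsubseteq t}\widehat W_\delta\ \cup\bigcup_{\delta:\ t\in D_\delta}\widehat L_\delta,\qquad\Pi=\lambda(*).$$
Each $\lambda(t)$ contains $\sigma^t$. Each $D_\delta$ is upward closed, so $\lambda$ is monotone along $\sqsubseteq$. We thus have a structure that satisfies $H$.

To check (B), let $\mu$ be a box and $\sigma\in\lambda(s_\mu)$. If $\sigma=\sigma^\nu$ with $s_\nu\sqsubseteq s_\mu$, then $\sigma$ obeys $\mu$ by $\Theta$. Otherwise $\sigma$ is contributed by a recurrent diamond $\delta$ with $s_\delta\sqsubseteq s_\mu$, and there are two cases.

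- The box $\mu$ is outside the module of $\delta$. Then $\beta_\mu$ has no variable in $P_\delta$. Hence $\sigma$ agrees with $\sigma^{s_\delta}$ on the variables of $\beta_\mu$, and $\sigma^{s_\delta}$ obeys $\mu$ by $\Theta$.
- The box $\mu$ is in the module. If $\sigma\in\widehat W_\delta$, it obeys $\mu$ by K1 and A1. If not, then $\sigma\in\widehat L_\delta$ and $s_\mu\in D_\delta$, so it obeys $\mu$ by K2 and A1.

Condition (D) holds by $\Theta$ for non-recurrent diamonds, and by K3 and A2 for recurrent ones. Lemma 12 and the first conjunct of $\Theta$ now give $\mathfrak M,\sigma^*,0\models\varphi$.

Finally, let $t\in C$. Then $s_\delta\sqsubseteq t$ implies $t\in D_\delta$. So $\lambda(t)$ is a union of $O(n)$ sets of the forms $\{\sigma^\nu\}$ and $\widehat L_\delta$. Each singleton is generated with $h$ vertices. For $\widehat L_\delta$, take the system of Lemma 11 and add $\sigma^{s_\delta}_i\setminus P_\delta$ to the labels of the edges leaving layer $i$. This is correct because all parts of the certificate share the same lasso. The disjoint union of these systems generates $\lambda(t)$. ∎

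### 4.2 Completeness

We pass from a closed model to covers, and then from covers to pre-models.

**Lemma 14.** If $\Phi$ has a closed model, then there are a schedule $w$ and traces $\sigma^\nu$ satisfying $\Theta$ such that $w$ has a cover for every recurrent diamond.

*Proof.* Let $\mathfrak M$ be a closed model with $\mathfrak M,\sigma^*,0\models\varphi$. Working down the syntax tree, we assign to some non-recurrent occurrences a single point at which they are true. The root receives $(\sigma^*,0)$. An occurrence that has received $(\sigma,i)$ is treated as follows.

- A conjunction passes $(\sigma,i)$ to both arguments, and a disjunction passes it to one true argument.
- $\mathsf X\chi$ passes $(\sigma,i+1)$ to $\chi$.
- $\chi\,\mathcal U\,\xi$ passes $(\sigma,j)$ to $\xi$, for some $j$ as in Definition 4.
- $\chi\,\mathcal R\,\xi$ passes $(\sigma,j)$ to $\chi$, if there is a $j$ as in the second alternative of Definition 4.
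- $\Diamond_s\chi$ passes $(\sigma',i)$ to $\chi$, for some $\sigma'\in\lambda(s)$ on which $\chi$ holds at $i$.

Nothing else is assigned.

The truth of a box or diamond depends only on the time. For a box or recurrent diamond $\mu$, put $g_\mu\in w_i$ iff $\mu$ is true at time $i$. For a non-recurrent diamond $\delta$, put $g_\delta\in w_i$ iff $\delta$ was assigned a point with time $i$. Then:

(i) If $\psi$ is recurrent or is a box, then $(w,\sigma),i\models\psi^\flat$ iff $\mathfrak M,\sigma,i\models\psi$, for all $\sigma\in\Pi$ and all $i$.

(ii) If $\psi$ was assigned $(\sigma,i)$, then $(w,\sigma),i\models\psi^\flat$.

Claim (i) holds because such a $\psi$ contains no non-recurrent diamond. Claim (ii) follows by induction on $\psi$, using (i) for boxes, left arguments of $\mathcal U$ and right arguments of $\mathcal R$. Since the argument of a box is recurrent, (i) also yields condition (B).

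If $\delta$ is a diamond that was assigned a point, let $\sigma^\delta$ be the trace assigned to its argument. For every other name $\nu\ne *$, choose any $\sigma^\nu\in\lambda(s_\nu)$. The first two parts of $\Theta$ hold by (ii), and the third holds by (B).

Now let $\delta$ be a recurrent diamond. Let $W$ and $L$ be the restrictions to $P_\delta$ of $\lambda(s_\delta)$ and $\mathrm{cl}(\lambda(s_\delta))$, respectively. Then $L$ is closed. K1 follows from (B) and A1, and K3 follows from (i) and A2.

For K2, let $t\in D_\delta$. There is a $c\in C$ with $\lambda(s_\delta)\subseteq\lambda(c)\subseteq\lambda(t)$. As $\lambda(c)$ is closed, we get $\mathrm{cl}(\lambda(s_\delta))\subseteq\lambda(t)$. So (B) and A1 give K2. ∎

The next lemma is the central step. It replaces the witnesses of a cover by witnesses that branch off later and later from at most $N$ fixed runs. Call a run of $A$ over $w$ a *spine* if $B$ accepts $(w,\sigma)$, where $\sigma$ is its trace. A spine need not be an accepting run of $A$.

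**Lemma 15 (Spines).** Suppose that $w$ has a cover. Then there are a set $\mathcal F$ of at most $N$ spines and, for each request $i$, a witness $\rho_i$ and a number $j_i\le i$, such that:

(a) if $j_i>0$, then $\rho_i$ shares its first $j_i$ transitions with a member of $\mathcal F$;

(b) for every $j$, only finitely many requests $i$ have $j_i<j$.

*Proof.* Two runs *meet* at time $t$ if they are in the same state at that time. A family of spines that pairwise meet only finitely often has at most $N$ members, since any finitely many of them are eventually in distinct states. Let $\mathcal F$ be a largest such family. Then every spine meets some member of $\mathcal F$ infinitely often.

Each request $i$ has a witness by K3. Let $j_i$ be the largest $j\le i$ such that either $j=0$, or some witness for $i$ shares its first $j$ transitions with a member of $\mathcal F$. Let $\rho_i$ be a witness attaining $j_i$. Its trace is not required to lie in $W$. This gives (a).

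Suppose that (b) fails for some $j$. For each of the infinitely many requests $i$ with $j_i<j$, choose a witness $\rho'_i$ whose trace lies in $W$. Runs are words over a finite set of transitions, so a subsequence of the $\rho'_i$ converges to a run $\rho$ of $A$ over $w$. The trace of $\rho$ lies in $\mathrm{cl}(W)\subseteq L$. By K2, $\rho$ is a spine.

Hence $\rho$ meets some $f\in\mathcal F$ at a time $t\ge j$. Choose $i\ge t$ in the subsequence such that $\rho'_i$ meets $\rho$ at time $t$. Follow $f$ up to time $t$, and follow $\rho'_i$ from then on. This is an accepting run of $A$ over $w$. Since $i\ge t$, its transition $i$ is that of $\rho'_i$, so it is a witness for $i$. Therefore $j_i\ge t\ge j$, a contradiction. ∎

**Lemma 16.** If $w$ has a cover, then it has a pre-model.

*Proof.* Take $\mathcal F$, $\rho_i$ and $j_i$ from Lemma 15. Pair each $f\in\mathcal F$ with an accepting run of $B$ on the same word. This gives an accepting run $\hat f$ of $E$ that stays in the first phase.

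For each request $i$, we define a run $\pi_i$ of $E$. If $j_i=0$, it is $\rho_i$, taken in the second phase. Otherwise, let $f$ be as in Lemma 15(a). The run $\pi_i$ shares its first $j_i-1$ transitions with $\hat f$, changes phase along transition $j_i-1$ of $\rho_i$, and then follows $\rho_i$. In both cases $\pi_i$ is accepting. Since $j_i\le i$, its transition $i$ is marked.

We claim that for every $t$ there is a $t'\ge t$ such that every $\pi_i$ takes an accepting transition at some position in $[t,t']$. First choose $t''\ge t$ with this property for the finitely many runs $\hat f$. It also works for every $\pi_i$ with $j_i\ge t''+2$. By Lemma 15(b), only finitely many $\pi_i$ remain. They are accepting, so some $t'\ge t''$ works for them too.

Applying the claim repeatedly, we partition $\mathbb N$ into finite intervals, in each of which every $\pi_i$ takes an accepting transition. Put $\kappa_t=1$ iff $t$ is the last position of an interval. To the state of $\pi_i$ at time $t$, attach the bit 1 if $\pi_i$ takes an accepting transition at an earlier position of the interval containing $t$, and the bit 0 otherwise. Each transition $t$ of $\pi_i$ then becomes a $(w_t,\kappa_t)$-step.

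Let $T_t$ be the set of atoms of all the $\pi_i$ at time $t$. The state of such an atom either lies in $Q_A$ or is the state of some $\hat f$ at time $t$. Hence $|T_t|\le2(N+N)=4N$. Conditions P1–P3 hold because of the runs $\pi_i$, and P4 holds because the intervals are finite. ∎

**Theorem 17 (Completeness).** If $\Phi$ has a closed model, then it has a certificate.

*Proof.* Apply Lemma 14, and then apply Lemma 16 to each recurrent diamond. ∎

## 5 Computational Complexity

Apart from initial and Büchi conditions, a certificate can be checked by comparing consecutive positions. This yields our main result.

**Theorem 18.** Satisfiability of specifications of size $n$ and width $k$, with any set of declared standpoints, is decidable in nondeterministic space $2^k\cdot\mathrm{poly}(n)$. Moreover, a specification with a closed model has a model in which each declared standpoint is generated by a transition system with at most $2^{2^k\mathrm{poly}(n)}$ vertices.

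*Proof.* Introduce a variable $\kappa^\delta$ for each recurrent diamond $\delta$. The LTL formula $\Theta\land\bigwedge_\delta\mathsf G\mathsf F\kappa^\delta$ has size $O(n^2)$. It therefore has an equivalent Büchi automaton whose states can be stored, and whose transitions can be tested, in space $\mathrm{poly}(n)$ (Vardi and Wolper 1994).

Form a graph whose nodes consist of a state of this automaton and one timestamp for each recurrent diamond. A node is initial if its state is initial and its timestamps satisfy P1. An edge is given by a transition of the automaton such that, for its letter, the source and target timestamps satisfy P2 and P3. The edge is accepting if the transition is.

Every path from an initial node with infinitely many accepting edges gives a certificate, and every certificate arises from such a path.

An atom takes $O(k+1)$ bits, and a timestamp has at most $4(k+1)2^k$ atoms. As $k\le n$, a node takes $2^k\mathrm{poly}(n)$ bits. Edges can be tested in the same space by enumerating letters and pairs of atoms.

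Our procedure guesses, one node at a time, a path from an initial node to an accepting edge, and a path from the target of that edge back to its source. It stores only a constant number of nodes and a step counter.

If the procedure succeeds, there is a lasso certificate, and Theorem 13 gives a model. Conversely, suppose that $\Phi$ has a closed model, which is the case whenever it has a model. By Theorem 17, the graph has an accepting path. It then has an accepting lasso whose length is at most twice the number of nodes. So the procedure succeeds, and Theorem 13 gives a model of the stated size. ∎

For the lower bounds, we simulate about $2^m$ tape cells with width $m+O(1)$.

**Lemma 19.** Given a nondeterministic one-tape Turing machine $M$, a non-empty input $x$, and a unary number $m$ with $2^m>|x|$, one can construct in polynomial time a formula $\varphi_{M,x,m}$ with the following properties.

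(a) For both $C=\emptyset$ and $C=\{*\}$, the specification $\langle\varphi_{M,x,m},\emptyset,C\rangle$ is satisfiable iff $M$ accepts $x$ within $2^m-1$ cells.

(b) For fixed $M$, its size is $O(|x|^2+m^2)$ and its width is at most $m+c_M$, where $c_M$ depends only on $M$.

*Proof.* Let $\ell=2^m$. We write a configuration as $\#$ followed by $\ell-1$ cell symbols. The scanned cell also carries the instruction to be executed next. We assume that the accepting state has a single instruction, which changes nothing.

Let $\Delta$ be this alphabet. Let $\mathit{Acc}\subseteq\Delta$ contain the symbols that carry the accepting instruction. Let $I_x\subseteq\Delta$ contain the symbols in which $x_1$ carries an applicable instruction of the initial state.

The next symbol of a cell is determined by that cell and its two neighbours, up to the choice of a new instruction. Let $\mathit{Next}\subseteq\Delta^4$ be this relation, where a head that moves onto $\#$ disappears. Then $M$ accepts $x$ within $\ell-1$ cells iff some $e\in\Delta^\omega$ satisfies:

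- **E1** $e_0\cdots e_{\ell-1}$ is an initial configuration on $x$, and $e_\ell=\#$;
- **E2** $(e_i,e_{i+1},e_{i+2},e_{i+1+\ell})\in\mathit{Next}$ for all $i$;
- **E3** some $e_i$ lies in $\mathit{Acc}$.

Such a word spells out an accepting computation and then repeats its last configuration, so it is ultimately periodic.

We use counter bits $c_0,\dots,c_{m-1}$ and variables $p_a,q_a,r_a$ for $a\in\Delta$. Write $[p=a]$ for $p_a\land\bigwedge_{a'\ne a}\neg p_{a'}$, and similarly for $q$. Write $[p\in Y]$ for $\bigvee_{a\in Y}[p=a]$. Define
$$\begin{aligned}
\mathit{tick}&=\textstyle\bigwedge_j\neg c_j,\\
\mathit{clock}&=\textstyle\bigwedge_j\big(\mathsf Xc_j\leftrightarrow(c_j\oplus\bigwedge_{j'<j}c_{j'})\big),\\
\mathit{store}&=\textstyle\bigwedge_a\big(((\mathit{tick}\land q_a)\lor(\neg\mathit{tick}\land r_a))\to\mathsf Xr_a\big)\land\bigwedge_a\big((\mathit{tick}\land r_a)\to p_a\big),\\
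\mathit{run}&=\mathit{tick}\land[p=\#]\land[q=\#]\land\mathsf X[p\in I_x]\land\textstyle\bigwedge_{j=2}^{|x|}\mathsf X^j[p=x_j]\\
&\quad\land\mathsf X^{|x|+1}\big([p=\mathit{blank}]\,\mathcal U\,\mathit{tick}\big)\land\mathsf F[p\in\mathit{Acc}]\\
&\quad\land\mathsf G\textstyle\bigvee_{(a_1,a_2,a_3,a_4)\in\mathit{Next}}\big([p=a_1]\land\mathsf X([p=a_2]\land[q=a_4])\land\mathsf X\mathsf X[p=a_3]\big).
\end{aligned}$$
The formula $\varphi_{M,x,m}$ is
$$\mathit{run}\ \land\ \mathsf G\bigvee_{a,a'}\Box_*([p=a]\land[q=a'])\ \land\ \mathsf G\Box_*(\mathit{clock}\land\mathit{store})\ \land\ \mathsf G\Diamond_*\mathit{tick}.$$
Up to negation, the only temporal subformulae of its bodies are the $\mathsf Xc_j$ and the $\mathsf Xr_a$. This gives (b), with $c_M=|\Delta|$.

In any model, the second conjunct makes all traces spell one word $e$ in the $p$-variables and one word $e'$ in the $q$-variables. At each time $t$, some trace satisfies $\mathit{tick}$, and its next tick is at time $t+\ell$. By $\mathit{store}$, this trace satisfies $r_{e'_t}$ at times $t+1,\dots,t+\ell$, and hence $e_{t+\ell}=e'_t$. The formula $\mathit{run}$ now gives E1–E3.

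Conversely, suppose that $e$ satisfies E1–E3. Take $\ell$ traces, one for each initial value of the counter. At time $t$, let each satisfy $[p=e_t]$ and $[q=e_{t+\ell}]$. Let $r_a$ hold at time $t$ iff the trace ticked before $t$ and $q_a$ held at the last such tick. The formula holds on the trace that ticks at time 0. These finitely many traces are ultimately periodic, so they form a finite-state set. ∎

**Theorem 20.** Statements (a)–(c) hold for arbitrary specifications, for ordinary satisfiability ($C=\emptyset$), and for finite-state satisfiability ($C=S$).

(a) Satisfiability is EXPSPACE-complete.

(b) For no $\varepsilon\in(0,1)$ is it decidable in nondeterministic space $(2-\varepsilon)^k\cdot\mathrm{poly}(n)$.

(c) Let $f:\mathbb N\to\mathbb N$. Some polynomial-space algorithm decides all specifications with $k\le f(n)$ iff $f(n)=O(\log n)$. In that case, satisfiability of these specifications is PSPACE-complete.

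In addition:

(d) For all large $k$, there is a satisfiable specification with $C=\{*\}$, width at most $k$ and size $O(k^2)$, all of whose models need transition systems with $2^{\Omega(2^k)}$ vertices.

The case $C=\emptyset$ of (a) is due to Demri and Wałęga (2024).

*Proof.* The upper bounds in (a) and (c) follow from Theorem 18, since nondeterministic space $s\ge\log n$ can be simulated in deterministic space $O(s^2)$ (Savitch 1970). Hardness in (a) follows from Lemma 19 with $m$ polynomial in $|x|$. Hardness in (c) holds already for LTL formulae, which have width 0. Their satisfiability is PSPACE-hard, and the satisfiable ones have ultimately periodic models (Sistla and Clarke 1985).

(b) Choose a rational $\alpha$ with $2-\varepsilon<2^\alpha<2$. By the nondeterministic space hierarchy theorem (see Immerman 1988), some language is accepted in nondeterministic space $O(2^{|x|})$ but not in nondeterministic space $O(2^{\alpha|x|})$. Apply Lemma 19 to a machine for this language, with $m=|x|+O(1)$. An algorithm as in (b) would accept the language in space $(2-\varepsilon)^{|x|}\mathrm{poly}(|x|)=O(2^{\alpha|x|})$, a contradiction.

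(c) It remains to prove that $f(n)=O(\log n)$ is necessary. Suppose that $f(n)/\log n$ is unbounded, and that a deterministic algorithm decides all specifications with $k\le f(n)$ in space $O(n^d)$, where $d\ge2$.

Define a deterministic machine $M$ whose input $x$ consists of a machine $M'$ and a number $n$ in binary. It constructs $\varphi_{M',x,m}$ for $m=(d+1)\lceil\log_2n\rceil$. It then adds a conjunct $\mathsf X\cdots\mathsf X\top$ so that the specification has size exactly $n$, which leaves the width unchanged. If either step is impossible, $M$ rejects. Otherwise, it runs the algorithm and accepts iff the answer is 'unsatisfiable'.

Take $M'=M$. Before padding, the specification has size $O(\log^2n)$ and width at most $m+c_M=O(\log n)$. So there are arbitrarily large $n$ for which both steps succeed and the width is at most $f(n)$. For such $n$, the machine $M$ uses $O(n^d)$ cells, which is fewer than $2^m-1$ once $n$ is large. By Lemma 19, $M$ then accepts $x$ iff the specification is satisfiable. By construction, it accepts $x$ iff the specification is unsatisfiable. This is a contradiction.

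(d) Let $M$ be a deterministic machine that, on input $1^m$, marks $2^{m-1}$ cells, counts through all binary words on them, and accepts. For large $m$, it needs at most $2^m-1$ cells. So $\langle\varphi_{M,1^m,m},\emptyset,\{*\}\rangle$ is satisfiable.

In any model, all traces spell the same word $e$, whose first accepting symbol occurs at a position of at least $2^{2^{m-1}}$. In a generating system with fewer vertices than this, a path would repeat a vertex before that position. Deleting the cycle would give a trace with an earlier accepting symbol, which is impossible. Now take $k=m+c_M$. ∎

Finally, we consider standpoints that have no opinion on some variables. In the structures of Aghamov et al. (2025), each agent has a transition system over its own variables, and the remaining variables take arbitrary values.

For $V\subseteq P$ and a set $Y$ of traces, let $[Y]_V$ be the set of traces that agree on $V$ with some member of $Y$. Note that $[[Y]_V]_{V'}=[Y]_{V\cap V'}$. An *extended specification* also provides a vocabulary $V_s\subseteq P$ for each $s\in S$, and its models must satisfy $\lambda(s)=[\lambda(s)]_{V_s}$.

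**Theorem 21.** Satisfiability of extended specifications is 2EXPSPACE-complete. Hardness holds for $S=\{*\}$, whether or not $*$ is declared.

*Proof.* *Upper bound.* Replace $\varphi$ by $\Diamond_*\varphi\land\bigwedge_{s\in S}\Diamond_s\top$, so that $\varphi^\flat$ is a conjunction of flags. A *chain* from $s$ to $t$ is a sequence $s=t_0\sqsubseteq\dots\sqsubseteq t_r=t$ with $r\ge0$. Its *vocabulary* is $V_{t_0}\cap\dots\cap V_{t_r}$. It is *declared* if it contains a member of $C$. The vocabularies of all chains and of all declared chains can be computed by a graph search in exponential time.

We give every diamond $\delta$ a covering problem with $\Sigma=2^P$ and $\Gamma_0=\{\gamma\mid g_\delta\in\gamma\}$. The automaton $A_\delta$ is to accept $(w,\sigma)$ iff, for every box $\mu$ and every chain from $s_\delta$ to $s_\mu$ with vocabulary $V$, all traces in $[\{\sigma\}]_V$ obey $\mu$. The automaton $B_\delta$ checks the same for declared chains only.

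The complement of each language has a Büchi automaton with $2^{\mathrm{poly}(n)}$ states. It guesses $\mu$, $V$ and the values of the variables outside $V$, and checks that $\mathsf G(g_\mu\to\beta_\mu)$ fails. Büchi automata can be complemented in exponential time (Sistla, Vardi, and Wolper 1987), so we obtain $A_\delta$ and $B_\delta$ in doubly exponential time. We then take the product of $A_\delta$ with the automaton of Lemma 9 for $\{\beta_\delta\}$, and mark the transitions that assert $\beta_\delta$. This preserves the language and ensures A2.

Suppose that there is a model. Let $w$ record the truth of all boxes and diamonds, so that $w,0\models\varphi^\flat$ and (B) holds. For a diamond $\delta$, put $W=\lambda(s_\delta)$ and $L=\mathrm{cl}(W)$. Induction along a chain from $s_\delta$ to $t$ with vocabulary $V$ gives $[W]_V\subseteq\lambda(t)$. If the chain passes through $c\in C$, and $V'$ is its vocabulary up to and including $c$, then
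$$[L]_{V'}\subseteq\mathrm{cl}([W]_{V'})\subseteq\lambda(c).$$
Continuing along the chain gives $[L]_V\subseteq\lambda(t)$. Thus K1 and K2 follow from (B), and K3 follows from A2. By Lemma 16, $w$ has a pre-model for every diamond.

Conversely, suppose that some $w$ with $w,0\models\varphi^\flat$ has a pre-model for every diamond. Using the graph in the proof of Theorem 18, with $\varphi^\flat$ in place of $\Theta$ and one timestamp for each diamond, we may take these sequences to form a lasso. Lemma 11 then gives covers $(W_\delta,L_\delta)$ with every $L_\delta$ finite-state.

Let $\lambda(t)$ be the union, over all diamonds $\delta$, of the sets

- $[W_\delta]_V$, where $V$ is the vocabulary of a chain from $s_\delta$ to $t$, and
- $[L_\delta]_V$, where $V$ is the vocabulary of a declared chain from $s_\delta$ to $t$.

Put $\Pi=\lambda(*)$. Each $\lambda(t)$ is non-empty, since $\Diamond_t\top$ is requested at time 0. Extending a chain can only shrink its vocabulary, so $\lambda$ is monotone along $\sqsubseteq$. Each $V$ above is contained in $V_t$, so $\lambda(t)=[\lambda(t)]_{V_t}$. Condition (B) follows from K1 and K2, and (D) follows from K3 and A2. By Lemma 12, the structure satisfies $\varphi$.

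If $t\in C$, every chain to $t$ is declared. Then $\lambda(t)$ is a finite union of sets $[L_\delta]_V$, and each of these is finite-state, as we see by adding parallel edges. So the structure is a model.

The lasso search of Theorem 18 therefore decides satisfiability. Since $N$ is now doubly exponential, it uses doubly exponential space.

*Lower bound.* We adapt Lemma 19, using the counter technique of Sistla, Vardi, and Wolper (1987) for quantified temporal logic. Add variables $v,d,u_0,\dots,u_{m-1}$, and treat $\mathit{tick}$ as a further variable. Let $V_*$ contain all variables except the $u_j$. Put
$$\mathit{first}=\textstyle\bigwedge_j\neg c_j,\qquad\mathit{last}=\bigwedge_jc_j,\qquad\mathit{match}=\bigwedge_j(c_j\leftrightarrow u_j),$$
and add the following conjuncts to $\mathit{clock}$:
$$\begin{gathered}
(\mathit{first}\to d)\land\big(\neg\mathit{last}\to(\mathsf Xd\leftrightarrow(d\land v))\big),\\
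\mathit{tick}\leftrightarrow\big(\mathit{first}\land(\neg v\,\mathcal U\,(\neg v\land\mathit{last}))\big),\\
\big(\mathit{match}\land\mathsf G\textstyle\bigwedge_j(u_j\leftrightarrow\mathsf Xu_j)\big)\to\big((v\oplus d)\leftrightarrow\mathsf X(\neg\mathit{match}\,\mathcal U\,(\mathit{match}\land v))\big).
\end{gathered}$$

In a model, the $u_j$ can be changed freely on any trace. In particular, they can be held constant at the value that the $c_j$ have at time $t$. The last conjunct therefore forces the value of $v$ at time $t+2^m$ to equal that of $v\oplus d$ at time $t$. Conversely, if this equality always holds, then that conjunct holds for all values of the $u_j$.

Consider the blocks of $2^m$ positions that start where $\mathit{first}$ holds. The $v$-bits of consecutive blocks count modulo $2^{2^m}$, with $d$ as the carry. The variable $\mathit{tick}$ marks the start of each all-zero block. Hence each tick is followed by the next after exactly $\ell=2^m2^{2^m}$ steps.

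The first direction of the proof of Lemma 19(a) now applies with this $\ell$. For the converse direction, use the $\ell$ shifts of the periodic counter sequence, define $p_a,q_a,r_a$ as before, and allow all values of the $u_j$. This set is finite-state and has the required vocabulary.

So the extended specification is satisfiable iff $M$ accepts $x$ within $\ell-1\ge2^{2^m}$ cells, whether or not $*$ is declared. Taking $m$ polynomial in $|x|$ proves 2EXPSPACE-hardness. ∎

## 6 Concluding Remarks

We have shown that SLTL satisfiability is decidable in nondeterministic space $2^k\cdot\mathrm{poly}(n)$, and that the base of the exponential is optimal. Among the classes defined by a bound on width, the PSPACE bound originally stated for SLTL holds exactly for those of logarithmic width. Requiring standpoints to be finite transition systems changes which formulae are satisfiable, but it leaves these bounds unchanged. Confining standpoints to their own vocabularies costs one further exponential.

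Certificates consist of local conditions and a loop, so they may suit the SAT-based techniques proposed by Gigante, Gómez Álvarez, and Lyon. It would also be interesting to determine for which of the history-dependent semantics of Aghamov et al. finite-state satisfiability is decidable. Lemma 15 replaces the past of a witness, so our proof does not apply to those semantics.
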